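\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\par}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf MOMENT GENERATING FUNCTIONS RECOGNIZED\\[2mm]
ALONG LINES: A CRAM\'ER--WOLD EXISTENCE THEOREM\\[2mm]
UNDER LOG-CONCAVITY}

\vspace{5mm}
{\sc Abstract.}
\end{center}

Let $\phi:\R^d\to\R$, $\phi(0)=0$. Suppose that on every affine line $e^\phi$
is a constant multiple of the moment generating function of a log-concave
density. We prove that for $d\le3$ the function $e^\phi$ is the moment
generating function of a random vector, and that this fails for every $d\ge4$.
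In every dimension, $e^{n\phi}$ is the moment generating function of a
log-concave density for all integers $n\ge Cd$, where $C$ is an absolute
constant. The linear order is optimal. The last result extends to convex domains
at whose boundary $\phi$ tends to infinity. In that setting we also
characterize, by one inequality in the tube domain, the functions all of whose
high powers are moment generating functions of log-concave densities.

\vspace{3mm}
{\it Key words and phrases:} random vector, natural function, moment generating
function, Cram\'er--Wold theorem, Bernstein's theorem, log-concave density,
exponential tilt, congruence of lines, saddle-point method.

\vspace{3mm}
{\it Mathematics Subject Classification (2020):} primary 60E10; secondary 44A12,
52A40, 60G50.

\section{Introduction. Previous results.}

The space $B(\phi)$ of Ostrovsky and Sirota \cite{OS} is defined by comparing
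the moment generating function (m.g.f.) of a random vector with a given function
$e^{\phi}$. In sections 4 and 10 of \cite{OS} they ask when $\phi$ itself comes
from a random vector $\xi$:
$$
\E e^{(\lambda,\xi)}=e^{\phi(\lambda)},\qquad \lambda\in\R^d. \eqno(1.1)
$$
Their theorem 4.1 reduces (1.1) to splitting $e^\phi$ into $2^d$ terms, each
absolutely monotonic relative to one octant. Finding these terms amounts to
finding the law of $\xi$. We look for conditions that can be checked on $\phi$
itself. The following facts are known.

\head{1.} By the theorem of Cram\'er and Wold \cite{CW}, a law is {\it
determined} by its one-dimensional marginals. The theorem does not say when a
law with given marginals {\it exists}. A function can be a multiple of an m.g.f.
on every affine line although none of its powers is an m.g.f.; see example 7.2.

\head{2.} By Pr\'ekopa's theorem, all marginals of all exponential tilts of a
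log-concave density are log-concave. Klartag and Lehec \cite{KL} described the
Laplace transforms of log-concave measures on a half-line through their Taylor
coefficients.

\head{3.} High powers can acquire positivity or log-concavity. For coefficients
of polynomials see \cite{OR}, \cite{DA}, \cite{BE}; for Hermitian kernels on
compact manifolds see \cite{CD}. The closest earlier result concerns
$e^\phi=1/P$, where $P$ is a complete hyperbolic polynomial in $d$ variables.
Answering a question of Scott and Sokal \cite{SS} (see also \cite{KMS}), Wei
\cite{Wei} proved that $P^{-\alpha}$ is the Laplace transform of a log-concave
function for $\alpha\ge4096\,d^2$.

\head{4.} The standard tool for high powers is inversion through the saddle
point \cite{Dan}, \cite{Jen}. Its relative error is in general of order $d^2/n$
\cite{Kat}, \cite{Wei}, so it yields positivity for $n$ of order $d^2$. For
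positive integrands, expansions beyond this range are given in \cite{KK}. The
integrand in problem (1.1) is complex, and the sign of the integral is the point
at issue.

\vspace{3mm}
{\bf Our aim is to show that under log-concavity the existence problem (1.1)
reduces to one dimension: exactly for $d\le3$, and up to a power of order $d$ in
general.}

\vspace{3mm}
Suppose that $\phi(0)=0$ and that on every affine line $e^\phi$ is a multiple of
the m.g.f. of a log-concave density. We assume no smoothness, symmetry or
algebraic structure. We prove the following.

\head{A.} If $\phi$ is finite on $\R^d$ and $d\le3$, then (1.1) has a solution
(theorem 4.1). This is false for $d\ge4$ (example 7.1).

\head{B.} If $\phi$ is finite on $\R^d$, or tends to infinity at the boundary of
its open convex domain, then $e^{n\phi}$ is the m.g.f. of a log-concave density
for all integers $n\ge Cd$ (theorem 6.2). For $n<(d-1)/2$ it need not be an
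m.g.f. at all (example 7.1).

\vspace{3mm}
Statement B follows from a necessary and sufficient criterion, theorem 6.3.
Hyperbolic polynomials are the special case in which every law along a line is a
sum of scaled exponential variables.

The two statements have different proofs. For A we deform the inversion contour
into a family of lines selected by an elliptic equation on the sphere, and each
line then contributes with the right sign. For B we show that a Gaussian
integral with a small analytic perturbation does not vanish, even when its
relative distance from the unperturbed integral is large.

Section 2 contains the definitions, and section 3 passes from lines to the tube
domain. Statement A is proved in section 4, and statement B in sections 5 and 6.
Section 7 gives counterexamples and section 8 gives applications. Open questions
are collected in section 9.

\section{Notations. Definitions and conventions.}

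For $z,w\in\C^d$ we put $(z,w)=\sum_jz_jw_j$, without conjugation, and
$|z|^2=\sum_j|z_j|^2$. We write $\phi'$ and $\phi''$ for the gradient and the
Hessian, $\phi^*$ for the Young--Fenchel transform, and $M=e^\phi$. The set
$V\subset\R^d$ is open, convex and contains the origin. The {\it tube} over $V$
is $V+i\R^d$.

\head{Definition 2.1.} A function $\phi:V\to\R$ is {\it admissible} if
$\phi(0)=0$ and $\phi(\lambda)\to+\infty$ whenever $\lambda$ tends to a point of
$\partial V$. For $V=\R^d$ the second condition is void.

\head{Definition 2.2.} A function $\phi$ is {\it natural} if
$\E e^{(\lambda,\xi)}=e^{\phi(\lambda)}$ on $V$ for some random vector $\xi$. It
is {\it LC-natural} if $\xi$ has in addition a log-concave density on $\R^d$.

\head{Definition 2.3.} A function $\phi$ is {\it natural along lines} if for all
$\lambda\in V$ and $y\in\R^d\setminus\{0\}$ there is a real random variable
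$\eta_{\lambda,y}$ such that
$$
\E e^{t\eta_{\lambda,y}}=e^{\phi(\lambda+ty)-\phi(\lambda)}
\quad\mbox{whenever }\lambda+ty\in V. \eqno(2.1)
$$
It is {\it LC-natural along lines} if each $\eta_{\lambda,y}$ has a log-concave
density. No joint law of these variables is assumed. We put $\eta_{\lambda,0}=0$.

\head{Definition 2.4.} Let $0<s\le1$. We write $\phi\in{\cal R}(s)$ if $M$
extends holomorphically to the tube, $\phi''$ is positive definite on $V$, and
$$
|M(\lambda+iy)|\le M(\lambda)
\left(1+\frac{(\phi''(\lambda)y,y)}{s}\right)^{-s/2},
\qquad\lambda\in V,\ y\in\R^d. \eqno(2.2)
$$
For the gamma law of shape $s$ on the line, (2.2) is an equality.

\head{Remark 2.1.} If a natural $\phi$ is even, then $\xi$ is centered. If
$\phi$ is even in each coordinate separately, then the law of $\xi$ is invariant
under changes of signs. In that case $\phi$ is also the natural function of
$\xi$ in the sense of \cite[definition 2.1]{OS}, which involves a maximum over
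signs.

\section{From lines to the tube domain.}

\head{Lemma 3.1.} {\it If $\phi$ is natural along lines, then the formula
$M(\lambda+iy)=M(\lambda)\,\E e^{i\eta_{\lambda,y}}$ defines a holomorphic
extension of $M$ to the tube. In particular $|M(\lambda+iy)|\le M(\lambda)$.}

\head{Proof.} By (2.1), $\phi$ is convex, hence continuous. Put
$F(\lambda,y,t)=M(\lambda)\,\E e^{t\eta_{\lambda,y}}$. Let $U$ be open with
compact closure in $V\times\R^d$. For some $\delta>0$ the function $F$ is
bounded on $U\times\{|\Real t|<\delta\}$ and holomorphic in $t$. For real $t$ it
equals $M(\lambda+ty)$. By Vitali's theorem it is therefore continuous in
$(\lambda,y)$ for every $t$ in the strip.

For $\zeta\in C_c^\infty(U)$ the function
$$
t\mapsto\int F(\lambda,y,t)\,
(\partial_{y_j}-t\,\partial_{\lambda_j})\zeta\;d\lambda\,dy
$$
is holomorphic in the strip. It vanishes for real $t$, because $M(\lambda+ty)$
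is constant in the direction $(-te_j,e_j)$. Hence it vanishes at $t=i$. Thus
$F(\lambda,y,i)$ is continuous and satisfies the Cauchy--Riemann equations in
the sense of distributions, so it is holomorphic. \eop

\head{Lemma 3.2.} {\it If $\eta$ has a log-concave density and variance $1$,
then}
$$
|\E e^{it\eta}|^2\le(1+100\,t^2)^{-1/100},\qquad t\in\R. \eqno(3.1)
$$

\head{Proof.} Let $Y$ be the difference of two independent copies of $\eta$. Its
density $g$ is even and log-concave, $\E Y^2=2$, and the left side of (3.1)
equals $\E\cos tY$. By the Berwald--Borell inequality \cite{Bor}, the function
$$
p\mapsto\frac1{\Gamma(p+1)}\int_0^\infty x^pg(x)\,dx
$$
is log-concave on $(-1,\infty)$. It tends to $g(0)$ as $p\to-1$, and equals
$1/2$ at $p=0$ and $p=2$. Hence $g(0)\le1/2$ and $\E Y^4\le24$.

Put $x=t^2$ and $s=1/100$. For all $x\ge0$ and $s>0$ we have
$$
s\log(1+x/s)=x-\int_0^x\frac{v\,dv}{s+v}\le x-\frac{x^2}{2(s+x)}. \eqno(3.2)
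$$
Since $\E\cos tY\le1-x+x^2\le e^{-x+x^2}$, this proves (3.1) for $x\le1/4$.

As $g$ is even and unimodal, $Y$ has the law of $RU$, where $U$ is uniform on
$[-1,1]$ and $R>0$ is independent of $U$. Here $\E R^{-1}=2g(0)\le1$. We use the
inequality $\sin^{-2}v\ge v^{-2}+1/3$. It follows from the Laurent series for
$|v|<\pi$ and is trivial for larger $|v|$. The function
$w\mapsto w(w^2+x/3)^{-1/2}$ is increasing and concave for $w\ge0$. Jensen's
inequality with $w=1/R$ gives
$$
\E\cos tY=\E\frac{\sin tR}{tR}\le\E(1+xR^2/3)^{-1/2}\le(1+x/3)^{-1/2}.
$$
Finally, $\frac12\log(1+x/3)\ge\frac1{100}\log(1+100x)$ at $x=1/4$, and the left
side has the larger derivative for $x\ge1/4$. \eop

\vspace{3mm}
Since $\Var\eta_{\lambda,y}=(\phi''(\lambda)y,y)$, the two lemmas give the
following.

\head{Proposition 3.1.} {\it If $\phi$ is LC-natural along lines, then
$\phi\in{\cal R}(1/100)$.}

\section{Existence in dimension at most three.}

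Statement of problem: given a finite function on $\R^d$ which is LC-natural along
lines, decide whether it is natural, without passing to a multiple.

\head{Theorem 4.1.} {\it Let $d\le3$, and let $\phi:\R^d\to\R$ with $\phi(0)=0$
be LC-natural along lines. Then $\phi$ is natural.}

\vspace{3mm}
Inversion by integrating a closed form over an arbitrary cycle of lines is an
idea of Gelfand, Graev and Shapiro \cite{GGS}. We shall choose the cycle by a
trace condition modelled on the two-dimensional special Lagrangian equation
\cite{HL}.

\head{Proof.} We may assume that $d=3$. Otherwise we add $\lambda_j^2/2$ to
$\phi$ for each missing variable, which preserves the hypothesis. By lemma 3.1,
$M$ is entire.

\head{\it Step 1. Regularization.} Fix $R>0$ and $x\in\R^3$, and put
$$
G(z)=M(Rz)\,e^{(z,z)/2-R(x,z)},\qquad W(z)=\frac{G(z)}{(1-(z,z))^2}.
$$
The function $G$ is entire and positive on $\R^3$, and
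$|G(\lambda+iy)|\le G(\lambda)e^{-|y|^2/2}$. By Cauchy's estimates, each
derivative of $G$ is $O(e^{-|y|^2/4})$ for $|\lambda|\le1$. The function $W$ is
holomorphic in the tube over the open unit ball. We shall prove that
$$
\int_{\R^3}W(iy)\,dy\ge0. \eqno(4.1)
$$

This suffices. Indeed, as $x$ is arbitrary, (4.1) says that the continuous
integrable function $M(iy)e^{-|y|^2/(2R^2)}(1+|y|^2/R^2)^{-2}$ has a
non-negative Fourier transform. So it is a characteristic function. Letting
$R\to\infty$, we see that $M(iy)$ is the characteristic function of a vector
$\xi$. Then $(y,\xi)$ has the law of $\eta_{0,y}$, and $\E e^{(y,\xi)}=M(y)$.

\head{\it Step 2. One line.} An oriented line meeting the unit ball has the form
$a+t\theta$, where $\theta\in S^2$, $a\perp\theta$ and $|a|<1$. Put
$$
\mu_j(\theta,a)=\int_\R(i\tau)^j\,W(a+i\tau\theta)\,d\tau,\qquad j=0,1,2.
$$
Up to a positive constant, $W(a+t\theta)$ is the m.g.f. of a sum of independent
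variables: one log-concave, one Gaussian, and two symmetric exponential. Thus
$W(a+t\theta)=\int e^{tv}f(v)\,dv$ with $f$ smooth, positive and log-concave.
Fourier inversion gives $\mu_j=2\pi(-1)^jf^{(j)}(0)$. Hence the $\mu_j$ are
real, and
$$
\mu_0>0,\qquad \mu_0\mu_2\le\mu_1^2. \eqno(4.2)
$$
Define $m(\theta,a)=\mu_1/\mu_0$. This function is smooth, and
$m(-\theta,a)=-m(\theta,a)$.

For an antisymmetric matrix $X$ with $\|X\|\le1$, let $\partial_Xm$ be the
derivative of $m(e^{tX}\theta,e^{tX}a)$ at $t=0$. We claim that, with $K$
depending only on $G$,
$$
|\partial_Xm(\theta,a)|\le K(1-|a|^2). \eqno(4.3)
$$
Put $\rho=(1-|a|^2)^{1/2}$. The substitution $\tau=\rho t$ gives
$$
m=\rho\,\frac{T_1[G]}{T_0[G]},\qquad
T_j[G]=\int_\R\frac{(it)^j\,G(a+i\rho t\theta)}{(1+t^2)^2}\,dt.
$$
The function $T_0[G]$ is continuous on the compact set of pairs with $|a|\le1$.
It is positive by (4.2) for $|a|<1$, and equals $\pi G(a)/2$ for $|a|=1$. So it
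is bounded away from zero. By oddness we may subtract $G(a)$ from
$G(a+i\rho t\theta)$ in $T_1[G]$. Since $\nabla G$ is bounded on the tube,
$T_1[G]=O(\rho)$.

Rotations preserve $\rho$, and $\partial_XT_j[G]=T_j[G_X]$ with
$G_X(z)=(\nabla G(z),Xz)$. Both $G_X$ and its gradient are bounded on the tube.
Hence $T_0[G_X]=O(1)$ and $T_1[G_X]=O(\rho)$. This proves (4.3).

\head{\it Step 3. Choice of the lines.} In the rest of the proof $\nabla u$,
$\nabla^2u$ and $\Delta u$ are taken on the unit sphere. We find
$u\in C^\infty(S^2)$ such that
$$
|\nabla u|<1,\qquad \Delta u+2m(\theta,\nabla u)=0. \eqno(4.4)
$$
Choose $r_0<1$ such that $0\le r\le2K(1-r^2)_+$ implies $r\le r_0$. Let
$\tilde m=\chi(|a|^2)\,m$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on
$[0,r_0^2]$, and $\chi=0$ near $[1,\infty)$. Then $\tilde m$ is smooth and
compactly supported on the tangent bundle, and
$|\partial_X\tilde m|\le K(1-|a|^2)_+$.

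If $u$ is odd, then $\nabla u(-\theta)=\nabla u(\theta)$ as vectors of $\R^3$.
So $\tilde m(\theta,\nabla u)$ is odd and has mean zero. Therefore
$$
u\mapsto-2\Delta^{-1}\tilde m(\cdot,\nabla u)
$$
is a continuous map of the space of odd $C^1$ functions into itself. Its image
is bounded in $W^{2,p}$ for all $p<\infty$, hence relatively compact in $C^1$.
Schauder's theorem gives a fixed point $u$, which is smooth by elliptic
regularity \cite{GT}.

Consider a point where $|\nabla u|$ attains its maximum $r$. There
$\nabla^2u\,\nabla u=0$. So the derivative of $\tilde m(\theta,\nabla u(\theta))$
in the direction $\nabla u$ can be computed by parallel transport of the second
argument. Parallel transport along a great circle is a rotation, so this
derivative is at most $rK(1-r^2)_+$ in modulus. Bochner's formula gives
$$
0\ge\tfrac12\Delta|\nabla u|^2
=|\nabla^2u|^2+|\nabla u|^2+(\nabla u,\nabla\Delta u)
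\ge r^2-2rK(1-r^2)_+ .
$$
Hence $r\le r_0$. The cut-off is therefore inactive, and (4.4) holds.

\head{\it Step 4. Deformation of the contour.} Put $H=\nabla^2u$, a symmetric
operator on $\theta^\perp$. For $0\le\kappa\le1$ consider the map
$$
S^2\times\R\ni(\theta,\tau)\mapsto\kappa\nabla u(\theta)+i\tau\theta
$$
into the tube over the unit ball. In an orthonormal basis beginning with
$\theta$, its Jacobian is $i\det(\kappa H+i\tau I)$. The form
$W\,dz_1\wedge dz_2\wedge dz_3$ is closed and decays rapidly in $\tau$. By
Stokes' theorem its integral does not depend on $\kappa$. Comparing $\kappa=0$
with $\kappa=1$, we obtain
$$
-2\int_{\R^3}W(iy)\,dy
=\int_{S^2}\left(\mu_0\det H+\mu_1\tr H+\mu_2\right)d\theta
$$
$$
=\int_{S^2}\left(\mu_0\det(H+mI)+\frac{\mu_0\mu_2-\mu_1^2}{\mu_0}\right)d\theta,
\eqno(4.5)
$$
where $\mu_j$ and $m$ are evaluated at $(\theta,\nabla u(\theta))$. By (4.4) the
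symmetric $2\times2$ matrix $H+mI$ has trace zero, so its determinant is
non-positive. The second term is non-positive by (4.2). This proves (4.1). \eop

\section{Gaussian integrals with a complex weight.}

Statement of problem: show that an analytic perturbation of a Gaussian integral
does not vanish when the exponent is perturbed by a small multiple of the
dimension.

For a homogeneous polynomial $g$ on $\C^d$ put $[g]=\sup_{|z|\le1}|g(z)|$. For a
series $g=\sum_kg_k$ of homogeneous polynomials with $\deg g_k=k$, put
$$
\|g\|=\sum_k100^k\,[g_k],\qquad \|g\|'=\sum_kk\,100^k\,[g_k].
$$

\head{Lemma 5.1.} {\it If $g$ is homogeneous of degree $k\ge1$ and $|z|\le1$,
then}
$$
|\nabla g(z)|\le ek\,[g],\qquad|\Delta g(z)|\le7k(d+k)\,[g].
$$

\head{Proof.} Let $[g]=1$, $|z|=1$ and $|u|\le1$. Then
$|g(z+tu)|\le(1+|t|)^k$, and Cauchy's estimate on $|t|=1/k$ gives the first
bound.

Let $H$ be the Hessian bilinear form of $g$ at $z$. If $u$ is orthogonal to $z$
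in the Hermitian sense, then $|g(z+tu)|\le(1+|t|^2)^{k/2}$. Cauchy's estimate on
$|t|=k^{-1/2}$ gives $|H(u,u)|\le2\sqrt e\,k$. Write $e_j=\bar z_jz+u_j$. Each
$u_j$ is of the kind just considered, and
$$
\Delta g(z)=\sum_jH(u_j,u_j)+2H(z,\bar z)-(\bar z,\bar z)H(z,z).
$$
By Euler's identity, $H(z,\bar z)=(k-1)(\nabla g(z),\bar z)$ and
$H(z,z)=k(k-1)g(z)$. Hence $|\Delta g(z)|\le2\sqrt e\,kd+(2e+1)k^2$. \eop

\vspace{3mm}
Fix an integer $N\ge d$. Let $\gamma_N$ denote the centered Gaussian law on
$\R^d$ with covariance $I/N$, and also its density. Put
$$
B=\{x\in\R^d:|x|\le4\},\qquad{\cal F}=\{f:\ f(0)=0,\ \|f\|'\le1\},
$$
$$
Z(f)=\int_Be^{Nf}\,d\gamma_N.
$$

\head{Proposition 5.1.} {\it For $f\in{\cal F}$ and $\|g\|<\infty$,
$$
|Z(f)|\ge\tfrac12e^{-N},\qquad
\left|\int_Bg\,e^{Nf}\,d\gamma_N\right|\le\|g\|\,|Z(f)|. \eqno(5.1)
$$
Consequently $Z$ has a continuous logarithm $\Psi$ on the convex set
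${\cal F}$, and}
$$
|\Psi(f)-\Psi(\tilde f)|\le N\|f-\tilde f\|. \eqno(5.2)
$$

\vspace{2mm}
We treat integration by parts as a contraction on moments. Guionnet and
Maurel-Segala \cite{GM} used this device to prove uniqueness for the
Schwinger--Dyson equations of matrix models.

\head{Proof.} By Chebyshev's inequality,
$$
\gamma_N(\R^d\setminus B)\le e^{-4N}2^{d/2}\le e^{-3.6N}. \eqno(5.3)
$$
The density $p$ of $|x|$ under $\gamma_N$ satisfies
$p(4+t)\ge p(4)e^{-N(4t+t^2/2)}$ for $t\ge0$. Integration over
$0\le t\le1/(4N)$ gives $p(4)\le8Ne^{-3.6N}$.

Let $d\mu=e^{Nf}d\gamma_N$ on $B$, and let $L$ be the supremum of
$|\int g\,d\mu|$ over $\|g\|\le1$. It is finite. By the definition of the norm,
it suffices to take the supremum over homogeneous $g$.

Let $g$ be homogeneous of degree $k$ with $\|g\|=1$. On $B$ we have
$|g|\le25^{-k}$ and $|f|\le1/25$. If $k=0$, then $|\int g\,d\mu|=|Z(f)|$. If
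$k>N$, then $|\int g\,d\mu|\le e^{-3N}$. If $1\le k\le N$, we apply the
divergence theorem to $e^{Nf}\gamma_N\nabla g$ and use $(x,\nabla g)=kg$:
$$
\int g\,d\mu=\int\left(\frac{\Delta g}{Nk}+\frac{(\nabla f,\nabla g)}k\right)d\mu
-\frac1{4N}\int_{\partial B}g\,e^{Nf}\gamma_N\,dS .
$$
The boundary term is at most $e^{-3N}$ in modulus. By lemma 5.1 and the
inequalities $d,k\le N$, the function in brackets has norm at most
$(14+e^2)10^{-4}<0.003$. Thus $L\le\max(|Z(f)|,\,0.003L+e^{-3N})$, and so
$$
L\le\max(|Z(f)|,\,e^{-2N}). \eqno(5.4)
$$

Apply (5.4) to $tf$, $0\le t\le1$. Since $\|f\|\le1$, we get
$$
\left|\frac d{dt}Z(tf)\right|\le N\max(|Z(tf)|,\,e^{-2N}).
$$
So $\log\max(|Z(tf)|,e^{-2N})$ is $N$-Lipschitz in $t$. As $Z(0)>1/2$, the
maximum at $t=1$ is at least $e^{-N}/2$, which exceeds $e^{-2N}$. Together with
(5.4) this proves (5.1). The derivative of $\Psi$ at $f$ in the direction $g$ is
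$N\int g\,d\mu/Z(f)$, which gives (5.2). \eop

\section{Existence and characterization in arbitrary dimension.}

Statement of problem: describe the admissible $\phi$ for which $n\phi$ is
LC-natural for all large $n$, and find how large $n$ has to be.

\head{Theorem 6.1.} {\it There is an absolute constant $C_0$ with the following
property. If $\phi\in{\cal R}(s)$ is admissible, then $n\phi$ is LC-natural for
every integer $n\ge C_0d/s$. If $M$ has no zeros in the tube, the same holds for
every real $n\ge C_0d/s$.}

\vspace{3mm}
We first prove two lemmas under these hypotheses. Fix $\lambda\in V$ and put
$$
A=(\phi''(\lambda)/s)^{-1/2},\qquad
Q(z)=M(\lambda+Az)\,e^{-\phi(\lambda)-(\phi'(\lambda),Az)}.
$$
Inequality (2.2) gives
$$
|Q(iy)|\le(1+|y|^2)^{-s/2},\qquad y\in\R^d. \eqno(6.1)
$$

\head{Lemma 6.1.} {\it On the complex ball $|z|\le1/4$ we have $Q=e^{sh}$, where
$h(z)=(z,z)/2+\sum_{k\ge3}h_k(z)$, the $h_k$ are real homogeneous polynomials of
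degree $k$, and $[h_k]\le4^k$.}

\head{Proof.} Let $u\in\R^d$, $|u|=1$. Put $g(t)=\phi(\lambda+tAu)/s$ on its
interval of definition $T$, and $v=g''>0$. Expand the logarithm of (2.2) at the
point $\lambda+tAu$, with $y=\tau Au$ and $\tau\to0$:
$$
-\frac{v\tau^2}2+\frac{v''\tau^4}{24}\le
-\frac{v\tau^2}2+\frac{v^2\tau^4}4+O(\tau^6).
$$
Hence $v''\le6v^2$ on $T$.

We claim that $D=(v')^2-4v^3\le0$; this is self-concordance in the sense of
\cite{NN}. Suppose that $D(t_0)>0$. After reversing the line we may assume that
$v'(t_0)<0$. As long as $v'<0$, we have $D'=2v'(v''-6v^2)\ge0$. Therefore
$v'\le-\sqrt{D(t_0)}$ for all $t\ge t_0$ in $T$. Since $v>0$, the interval $T$
has a finite right endpoint. Both $v$ and $g$ are bounded near it, which
contradicts admissibility.

Thus $v^{-1/2}$ is $1$-Lipschitz. As $v(0)=1$, we get $v(t)\le(1-|t|)^{-2}$ on
$T\cap(-1,1)$. Admissibility now gives $(-1,1)\subset T$, and
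$$
g(t)-g(0)-tg'(0)\le\log2-1/2<1/5,\qquad|t|\le1/2.
$$
By (2.2), $|Q(z)|\le Q(\Real z)\le e^{s/5}\le1+s/4$ for $|z|\le1/2$. Also
$Q(0)=1$. The Borel--Carath\'eodory inequality, applied on complex lines through
the origin, gives $|Q-1|\le s/2$ for $|z|\le1/4$. So $h=s^{-1}\log Q$ is
holomorphic there and $|h|\le1$. Its terms of degree at most two are fixed by
the choice of $A$, and Cauchy's estimates bound the others. \eop

\vspace{3mm}
Put $\nu=ns\ge C_0d$ and
$$
J(b)=(2\pi)^{-d/2}\int_{\R^d}Q(iw/\sqrt\nu)^n\,e^{-i(b,w)}\,dw,\qquad b\in\R^d.
$$
For large $C_0$ the function $J$ is of class $C^2$, by (6.1). It is real, since
the integrand is conjugated by $w\mapsto-w$.

\head{Lemma 6.2.} {\it If the absolute constant $C_0$ is large enough, then
$J(0)>0$ and $(\log J)''(0)\le-\frac12I$.}

\head{Proof.} Fix an absolute $\delta>0$ with
$\sum_{k\ge3}k\,400^k\delta^{k-2}\le10^{-6}$. Put $N=\lfloor\delta^2\nu\rfloor$
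and $\tau=\sqrt{N/\nu}\le\delta$. By taking $C_0$ large we ensure that $N\ge d$
and that $N$ exceeds any prescribed absolute constant.

For $w=\sqrt Nx$ with $x\in B$, lemma 6.1 gives
$$
Q(iw/\sqrt\nu)^n=e^{-N|x|^2/2+Nf(x)},\qquad
f=\sum_{k\ge3}i^k\tau^{k-2}h_k,\qquad\|f\|'\le10^{-6}.
$$
Fix a unit vector $u\in\R^d$. Write $J(tu)=J_0(t)+J_1(t)$, where $J_0$ is the
integral over $|w|\le4\sqrt N$. Then
$$
J_0(t)=Z(f+\ell_t),\qquad\ell_t(x)=-it(u,x)/\sqrt N .
$$

{\it The main part.} Since $f(-x)=\overline{f(x)}$, the numbers $Z(\kappa f)$
are real for $0\le\kappa\le1$. By proposition 5.1 they do not vanish. Hence they
are positive, and $J_0(0)\ge e^{-N}/2$.

For complex $t$ with $|t|\le\sqrt N/200$, both $\ell_t$ and $f+\ell_t$ belong to
${\cal F}$. By (5.2) the holomorphic function $\Psi(f+\ell_t)-\Psi(\ell_t)$ is
bounded by $10^{-6}N$ on this disc. So its second derivative at $0$ is at most
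$0.08$ in modulus. For a standard Gaussian vector $w$,
$$
\frac{d^2}{dt^2}\Psi(\ell_t)\Big|_{t=0}
=-\E\left[(u,w)^2\ \big|\ |w|\le4\sqrt N\right]=-1+O(e^{-N}),
$$
by (5.3) and the Cauchy--Schwarz inequality. Thus $|(\log J_0)''(0)+1|\le0.1$
for large $N$. Also $|(\log J_0)'(0)|\le100\sqrt N$ by (5.2).

{\it The tail.} Put $P=1+|w|^2/\nu$. For $|w|>4\sqrt N$ we have
$P^{-\nu/4}\le e^{-3.9N}$, since $\delta$ is small. By Bernoulli's inequality,
$1+|w|^2\le8P^{\nu/8}$. Log-convexity of the gamma function gives
$$
(2\pi)^{-d/2}\int_{\R^d}P^{-\nu/8}\,dw
=\frac{(\nu/2)^{d/2}\,\Gamma(\nu/8-d/2)}{\Gamma(\nu/8)}
\le\left(\frac{\nu/2}{\nu/8-d/2-1}\right)^{d/2}\le5^{d/2}.
$$
By (6.1) it follows that $|J_1^{(j)}(0)|\le8e^{-3N}\le16e^{-2N}J_0(0)$ for
$j=0,1,2$.

Hence $J(0)>0$. At $t=0$ we have $J_0'/J_0=O(\sqrt N)$ and $J_0''/J_0=O(N)$. So
the second derivatives of $\log J(tu)$ and $\log J_0(t)$ differ there by
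$O(Ne^{-2N})$. All the implied constants are absolute, and the lemma follows.
\eop

\head{Proof of theorem 6.1.} Put $\psi=n\phi$ on $V$ and $\psi=+\infty$
elsewhere. Define
$$
q(x)=(2\pi)^{-d}\int_{\R^d}M(\lambda+iy)^n\,e^{-(\lambda+iy,\,x)}\,dy.
\eqno(6.2)
$$
In both cases of the theorem $M^n$ is holomorphic in the tube. By (2.2) it is
$O(|y|^{-\nu})$, locally uniformly in $\lambda$, and $\nu>d+2$. Hence $q$ is
real and of class $C^2$. By Cauchy's theorem it does not depend on
$\lambda\in V$.

Let $x_0=\psi'(\lambda)$. The substitution $y=Aw/\sqrt\nu$ in (6.2) gives
$$
q(x_0+b)=c(\lambda)\,e^{-(\lambda,b)}J(Ab/\sqrt\nu),\qquad c(\lambda)>0.
$$
By lemma 6.2, $q(x_0)>0$ and $(\log q)''(x_0)$ is negative definite.

The function $\psi$ is closed and convex, and it is smooth and strictly convex
on $V$. Moreover $|\psi'|\to\infty$ at $\partial V$, because
$\psi(\lambda)\le(\psi'(\lambda),\lambda)$. For such functions the set
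$\Omega=\psi'(V)$ is the interior of $\{\psi^*<\infty\}$
\cite[theorem 26.5]{Roc}. So $\Omega$ is convex, and $q$ is positive and
log-concave on it.

We show that $q=0$ outside $\Omega$. Let $x_1\notin\overline\Omega$. Choose
$u\in\R^d$ and $\beta\in\R$ with $(u,x)\le\beta$ on $\Omega$ and
$(u,x_1)>\beta+1$. Since $\psi^*\ge0$, we have
$\psi(tu)=\psi^{**}(tu)\le t\beta$ for $t\ge0$. In particular $tu\in V$. Let
$\zeta$ be smooth with compact support in $\{(u,x)>\beta+1\}$. The Fourier
transform of $\zeta e^{-t(u,\cdot)}$ has $L^1$ norm at most
$C_\zeta(1+t)^{d+1}e^{-t(\beta+1)}$. Formula (6.2) with $\lambda=tu$ gives
$$
\left|\int q\,\zeta\,dx\right|\le C_\zeta(1+t)^{d+1}e^{-t}\to0,
\qquad t\to\infty.
$$
Thus $q=0$ off $\overline\Omega$, and by continuity also on $\partial\Omega$.

So $q$ is non-negative and log-concave on $\R^d$. For $\lambda\in V$,
$\varepsilon>0$ and a standard Gaussian vector $w$, formula (6.2) gives
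$$
\int q(x)\,e^{(\lambda,x)-\varepsilon|x|^2/2}\,dx
=\E\,M(\lambda+i\sqrt\varepsilon\,w)^n.
$$
Let $\varepsilon\to0$. Monotone convergence on the left and bounded convergence
on the right yield $\int q\,e^{(\lambda,x)}dx=e^{n\phi(\lambda)}$. \eop

\vspace{3mm}
Proposition 3.1 and theorem 6.1 give statement B, with $C=100\,C_0$.

\head{Theorem 6.2.} {\it If $\phi$ is admissible and LC-natural along lines,
then $n\phi$ is LC-natural for every integer $n\ge Cd$, where $C$ is an absolute
constant.}

\vspace{3mm}
Inequality (2.2) is also necessary.

\head{Theorem 6.3.} {\it For an admissible $\phi$ the following are equivalent:

{\rm(a)} $n\phi$ is LC-natural for all sufficiently large integers $n$;

{\rm(b)} $n\phi$ is LC-natural along lines for all sufficiently large integers
$n$;

{\rm(c)} $\phi\in{\cal R}(s)$ for some $s\in(0,1]$.}

\head{Proof.} Pr\'ekopa's theorem gives (a)$\Rightarrow$(b), and theorem 6.1
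gives (c)$\Rightarrow$(a). Assume (b) and fix a large $n$. By lemma 3.1, $M^n$
and $M^{n+1}$ extend to holomorphic functions $F_n$ and $F_{n+1}$ on the tube.
They satisfy $F_{n+1}^n=F_n^{n+1}$. The quotient $F_{n+1}/F_n$ has modulus
$|F_n|^{1/n}$, so it is locally bounded. By Riemann's theorem it is a
holomorphic extension of $M$. Proposition 3.1 gives $n\phi\in{\cal R}(1/100)$.
Taking $n$-th roots in (2.2), we obtain $\phi\in{\cal R}(1/(100n))$. \eop

\section{Lower estimates. Counterexamples.}

\head{Example 7.1.} {\it The function $\phi(\lambda)=\log(\sinh|\lambda|/|\lambda|)$
is LC-natural along lines in every dimension. If $n>0$ and $n\phi$ is natural on
$\R^d$, then $n\ge(d-1)/2$.}

\vspace{2mm}
For $d=3$ the function $e^\phi$ is the m.g.f. of the uniform law on the unit
sphere. Hence in every dimension, for $|\theta|=1$ and $a\perp\theta$,
$$
e^{\phi(a+t\theta)}=\frac12\int_{-1}^1e^{tv}\,I_0\big(|a|\sqrt{1-v^2}\big)\,dv.
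$$
The Bessel factor equals $\prod_k(1+|a|^2(1-v^2)/j_k^2)$, where $j_k$ are the
positive zeros of the ordinary Bessel function of order zero. Each term of the
product is positive and concave on $[-1,1]$. This proves the first assertion.

Let $d\ge2$ and suppose that $e^{n\phi}$ is the m.g.f. of $\xi$. Then $\xi$ is
rotation invariant and $|\xi|\le n$. Comparison with the uniform law on the
sphere of radius $n$ gives
$$
\E e^{(\lambda,\xi)}=O\big(|\lambda|^{-(d-1)/2}e^{n|\lambda|}\big),
\qquad|\lambda|\to\infty. \eqno(7.1)
$$
Since $e^{n\phi(\lambda)}\sim(2|\lambda|)^{-n}e^{n|\lambda|}$, we get
$n\ge(d-1)/2$.

So theorem 4.1 fails for every $d\ge4$, and the order $d$ in theorem 6.2 is
optimal. The case $d=3$ also shows that the vector in theorem 4.1 need not be
log-concave.

\head{Example 7.2.} {\it The function $\log\cosh|\lambda|$ is natural along
lines, but for $d\ge2$ no positive multiple of it is natural.}

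\vspace{2mm}
Stahl's theorem \cite{St} states that for Hermitian matrices $H$ and $B$ the
function $t\mapsto\tr e^{H+tB}$ equals $\int e^{tv}\mu(dv)$, where $\mu$ is a
positive measure on the convex hull of the spectrum of $B$. For the Pauli
matrices $B_j$ we have $\tr e^{\sum\lambda_jB_j}=2\cosh|\lambda|$. Every line
lies in a plane through the origin, so the first assertion follows in all
dimensions. The second follows from (7.1). Thus log-concavity cannot simply be
dropped from theorems 4.1 and 6.2.

\section{Sums of random vectors. Other applications.}

\head{A. A converse to Pr\'ekopa's theorem for sums.}

\vspace{2mm}
Let $\xi$ satisfy Cram\'er's condition, that is, let its m.g.f. $e^\phi$ be
finite near the origin. Let $V$ be the interior of the set where it is finite.
For independent copies $\xi_i$ of $\xi$ put $S(n)=n^{-1/2}\sum_{i\le n}\xi_i$.

\head{Corollary 8.1.} {\it {\rm(i)} Suppose that for each $\lambda\in V$ all
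one-dimensional marginals of the law of $\xi$ tilted by $e^{(\lambda,x)}$ have
log-concave densities. Then $S(n)$ has a log-concave density for all $n\ge Cd$.

{\rm(ii)} In general, $S(n)$ has a log-concave density for all large $n$ if and
only if $\phi$ is admissible and belongs to some class ${\cal R}(s)$.}

\head{Proof.} In view of theorems 6.2 and 6.3, only admissibility needs
checking, in (i) and in the necessity part of (ii). In both cases all marginals
of $\xi_1+\dots+\xi_n$ are log-concave for some $n$. Suppose that $\phi$ stays
bounded along a sequence tending to $b\in\partial V$. By Fatou's lemma
$\phi(b)<\infty$. An integrable log-concave function on the line decays
exponentially, so $\phi((1+\varepsilon)b)<\infty$ for some $\varepsilon>0$. Then
$b\in V$, a contradiction. \eop

\head{Remark 8.1.} The order $d$ is needed in (i) as well. Let $\xi=\sqrt{2E}\,w$,
where $E$ is standard exponential and $w$ is an independent standard Gaussian
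vector. Its m.g.f. is $(1-|\lambda|^2)^{-1}$, so the hypothesis of (i) holds.
The density of $S(n)$ is unbounded at the origin for $n\le d/2$.

\head{B. Gaussian noise in place of log-concavity.}

\head{Corollary 8.2.} {\it Let $\phi:\R^d\to\R$ be natural along lines, with
$\phi(0)=0$ and $\phi''\le I$. Let $\sigma>0$. Then
$n\phi(\lambda/\sqrt n)+\sigma^2|\lambda|^2/2$ is LC-natural for all integers
$n\ge C(\sigma)\,d$.}

\head{Proof.} For $|y|=1$ the centered variable $\eta_{\lambda,y}$ has m.g.f. at
most $e^{t^2/2}$. Add an independent $N(0,\sigma^2)$ variable and normalize the
sum to variance one. With $x=t^2$, the squared modulus of its characteristic
function is at most
$$
\min(e^{-x+Kx^2},\,e^{-cx}),\qquad K=K(\sigma)\ge1,\quad
c=\sigma^2/(1+\sigma^2).
$$
Put $s=c^2/(4K)$. For $x\le1/(4K)$, (3.2) gives $s\log(1+x/s)\le x-Kx^2$. For
larger $x$ we have $s\log(1+x/s)\le\sqrt{sx}\le cx$. Hence
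$\phi+\sigma^2|\cdot|^2/2\in{\cal R}(s)$. Apply theorem 6.1 and rescale. \eop

\head{Example 8.1.} Let $H,B_1,\dots,B_d$ be Hermitian matrices of any size,
with $\tr e^H=1$. Assume that the spectrum of $\sum\theta_jB_j$ has diameter at
most $2$ for every unit vector $\theta$. By Stahl's theorem, corollary 8.2
applies to
$$
\phi(\lambda)=\log\tr\exp\Big(H+\sum_j\lambda_jB_j\Big).
$$
For $d\le3$ the function $\phi+|\lambda|^2/2$ is already natural. Indeed, let
$f$ be the density of a law on an interval of length $2$ convolved with
$N(0,1)$. Then $(\log f)''+1$ is the variance of a law on the same interval, so
$f$ is log-concave and theorem 4.1 applies.

The variance $1$ is optimal for $d=3$. Take the Pauli matrices, scalar $H$ and
noise of variance $\sigma^2$. The inverse transform at the origin is then a
positive multiple of $\E\cos(|w|/\sigma)=(1-\sigma^{-2})e^{-1/(2\sigma^2)}$.

\head{C. The algebraic case.}

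\head{Example 8.2.} Let $P$ be a homogeneous polynomial in $d$ variables,
hyperbolic with respect to $e$, with $P(e)=1$. Assume that it is complete, that
is, its hyperbolicity cone contains no line. Put $\phi(\lambda)=-\log P(e-\lambda)$
for $e-\lambda$ in this cone. On each line $e^\phi$ is a multiple of
$\prod_j(1-c_jt)^{-1}$, with real $c_j$ not all zero. So $\phi$ is admissible
and LC-natural along lines, and $M$ has no zeros. By proposition 3.1 and theorem
6.1, $P^{-\alpha}$ is the Laplace transform of a log-concave function for all
real $\alpha\ge Cd$. Our constant $C$ is very large, so this is better than the
range $\alpha\ge4096\,d^2$ of \cite{Wei} only in high dimension.

\section{Concluding remarks.}

\head{A. The exact threshold.}

\vspace{2mm}
Consider finite functions $\phi$ on $\R^d$ with $\phi(0)=0$ which are LC-natural
along lines. Let $n(d)$ be the least positive integer such that $n\phi$ is
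natural for all of them and all integers $n\ge n(d)$. We have proved that
$$
n(1)=n(2)=n(3)=1,\qquad(d-1)/2\le n(d)\le\lceil Cd\rceil.
$$
We do not know whether $n(d)=\lceil(d-1)/2\rceil$ for $d\ge4$. Formula (4.5) has
an analogue in every odd dimension. However, the trace of a symmetric matrix of
order greater than two does not control the sign of its determinant.

\head{B. Proper domains.}

\vspace{2mm}
Theorem 4.1 is proved for $V=\R^d$, which is the setting of the question in
\cite{OS}. This assumption lets us insert an explicit singularity on a large
sphere, and so obtain (4.3). We have not proved the theorem for admissible
functions on a proper convex domain.

\end{document}
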